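# The Statistical Cost of Weak-to-Strong Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint known to hold for the target can certify, without labels, that a weak teacher's squared risk can be reduced. We ask how much of this gain must be lost when a student sees only noisy weak labels. The *transfer cost* of a known target class is the minimax excess of the student's expected risk over the risk of the teacher's mean prediction. We consider bounded classes whose diameter is at least the noise level. For a finite-dimensional teacher with an unknown sub-Gaussian noise law, we determine the transfer cost of every such class up to universal constants. It is the best tradeoff between approximation error and offset Gaussian complexity over convex sets. A least-squares student attains it, and keeps half of the label-free gain once that gain exceeds a constant multiple of the cost. We also compare weak labels with gold labels, both in this model and for bounded independent samples from a known input distribution. The transfer cost is at least the gold-label minimax risk of the convex hull of the class, and at most a logarithmic factor larger. For some classes, no student avoids the logarithm.

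## 1 Introduction

In weak-to-strong (W2S) generalization, a student is trained on a weak teacher's outputs and is expected to become more accurate than the teacher [4]. He and Huang [11] give a label-free reason for this to happen. If the target satisfies a consistency constraint that the teacher violates, a minimax correction lowers the teacher's squared risk by an amount $\Gamma$ that depends only on the teacher and the constraint.

Their correction is computed from the teacher's exact mean prediction, and most of the guarantee can disappear in training. If the student is within distance $\Delta$ of corrected labels whose risk is $R$, their Proposition 1 certifies the gain
$$\Gamma-2\Delta\sqrt R-\Delta^2. \tag{1}$$
This is positive only if $\Delta^2<\Gamma^2/(4R)$. The weaker the supervision, the more exactly it must be imitated. The bound cannot be improved if only $\Delta$ is known. That leaves open what the best student can guarantee, and how large $\Gamma$ must be for W2S improvement to be statistically possible.

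We treat this as a minimax problem for an arbitrary bounded validity class, in three steps. First, we show that least squares over a convex approximation of the class has a transfer bound in which $R$ does not appear. The price is an approximation term plus a complexity term.

Second, we prove that this price, optimized over convex sets, is necessary for *all* students when the teacher's noise has an unknown sub-Gaussian law. The proof writes pure Gaussian noise as a mixture of admissible teachers. Their means are correlated with the target, but the student cannot recover this correlation from the labels.

Third, we compare the price with that of learning from gold labels. Gold labels only require accurate estimation. Weak labels also require the student's bias to be nearly orthogonal to a teacher error that may be large. We show that this second requirement costs at most one logarithmic factor, and sometimes costs that much.

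The contributions are therefore:

- a characterization of the transfer cost, and of the threshold for guaranteed W2S improvement, for sub-Gaussian teachers (Theorem 1 and Corollary 1);
- a comparison with gold-label learning that also covers bounded i.i.d. samples from a known input distribution (Theorem 2);
- a lower bound showing that this comparison is sharp (Theorem 3).

All results concern expected squared risk and ignore computation.

## 2 Related work

**Weak-to-strong generalization.** Charikar, Pabbaraju and Shiragur [5] show that projecting the teacher onto a convex class containing the target gains at least the misfit. Their finite-sample bound loses a term of order $(\text{complexity}/n)^{1/4}$. Mulgund and Pabbaraju [18] extend the misfit inequality to Bregman losses. Mohri, Schneider and Wu [17] analyze population and empirical projections onto coherent models. The closest work is [11]. Its Theorem 2 finds the population gain for Laplacian ellipsoids, and its Proposition 2 optimizes a spectral filter for a stochastic teacher, using the teacher's mean and variances. The finite-sample results in these papers concern particular students. We know of no earlier characterization over all students and arbitrary bounded classes.

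**Estimation under convex constraints.** Gold-label minimax risk is governed by local packing numbers [3, 19, 22]. Least squares is governed by localized Gaussian or offset complexities [2, 6, 12], and can be far from minimax [6]. Our Proposition 1 adapts the strong-convexity argument of that literature. The oracle inequalities there measure error relative to the mean of the observations. Here error is measured relative to a different vector, which is never observed.

**Geometric and information-theoretic tools.** Our decomposition of Gaussian noise uses the optimality condition from rate–distortion theory and mixture likelihoods [7, 14], and is similar in spirit to Eldan's low-entropy decompositions [10]. The student is built with Ruzsa's covering argument [20]. The estimate behind Theorem 2 is a relative of Milman and Szarek's width bound for convex hulls with few vertices and small covering number, which carries a cubed logarithm [15; 1, Proposition 5]. We need a version with local packing numbers and non-Gaussian noise. Its proof combines Maurey's sampling method [16] with the midpoint iteration used for approximately convex sets [8]. The class in Theorem 3 resembles the tree summation operators of [13].

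## 3 Setup and assumptions

Let $\mathcal H$ be a real Hilbert space with closed unit ball $B$. A predictor $h$ has risk $\mathcal R_f(h)=\|h-f\|^2$ for the target $f$. The teacher's mean prediction $t$ is unknown, and no relation between $t$ and $f$ is assumed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal positive constants.

**Assumption 1 (Validity class).** *The target lies in a known bounded set $\mathcal F\subset\mathcal H$. Its diameter $D$ is at least the noise level $\sigma$ defined below.*

The class may express consistency constraints, the student's representation, or both. It need not be convex or symmetric. We write $K$ for its closed convex hull. If $D<\sigma$, a constant predictor already has risk below $\sigma^2$.

The *label-free gain* of a teacher is
$$\Gamma(t)=\sup_h\inf_{f\in\mathcal F}\{\mathcal R_f(t)-\mathcal R_f(h)\}=\operatorname{dist}(t,K)^2. \tag{2}$$
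To see the equality, note that the expression in braces is affine in $f$, so $\mathcal F$ may be replaced by $K$. Taking $h$ to be the projection of $t$ onto $K$ gives one inequality, and taking $f$ to be that projection gives the other.

We use either of two observation models.

**Assumption 2 (Stochastic teacher).** *Here $\mathcal H=\mathbb R^d$ and the student observes $Y=t+\xi$. The law of $\xi$ is unknown, except that it is $\sigma$-sub-Gaussian for a known $\sigma>0$: $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. We write $\xi(u)=\langle\xi,u\rangle$.*

This covers independent bounded answers on a fixed pool of inputs. It also allows dependent answers.

**Assumption 3 (Weak-labeled sample).** *Here $\mathcal H=L^2(P)$ for a known $P$, and $|f|\le1$ for all $f\in\mathcal F$. The student observes $n$ i.i.d. pairs with $X_i\sim P$, $|Y_i|\le2$ and $\mathbb E[Y_i\mid X_i]=t(X_i)$. We write $\sigma^2=8/n$ and $\xi(u)=\frac1n\sum_iY_iu(X_i)-\langle t,u\rangle$.*

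**Definition 1 (Transfer cost).** A *teacher* is a data law allowed by the model. A *student* $\hat h$ is any measurable, possibly randomized, function of the data. Set
$$\mathcal T=\inf_{\hat h}\ \sup_{\text{teachers}}\ \sup_{f\in\mathcal F}\big\{\mathbb E\mathcal R_f(\hat h)-\mathcal R_f(t)\big\},\qquad
\mathcal M=\inf_{\hat h}\ \sup_{\text{teachers with }t\in K}\mathbb E\|\hat h-t\|^2 .$$

Thus $\mathcal T$ is the transfer cost, and $\mathcal M$ is the minimax risk of learning $K$ from gold labels. By affinity, the supremum over $f\in\mathcal F$ equals the supremum over $f\in K$. Choosing $f=t$ then gives
$$\mathcal M\le\mathcal T. \tag{3}$$

## 4 Theory: from population gain to minimax transfer

We first analyze a family of students, then show that it contains an optimal one, and finally compare its cost with $\mathcal M$. The appendices contain the proofs.

### 4.1 Convex sieves and student transfer

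A *sieve of radius $r$* is a closed, convex, finite-dimensional set $\mathcal C$ with $K\subset\mathcal C+rB$ and $\mathcal C\subset K+rB$. Its student is
$$\hat h_{\mathcal C}=\arg\min_{u\in\mathcal C}\{\|u-t\|^2-2\xi(u)\}.$$
This is a function of the data. It minimizes $\|u-Y\|^2$ under Assumption 2, and $\|u\|^2-\frac2n\sum_iY_iu(X_i)$ under Assumption 3. Define
$$\omega(\mathcal C)=\mathbb E\sup_{u\in\mathcal C-\mathcal C}\{2\xi(u)-\|u\|^2\}.$$

**Proposition 1 (Sieve transfer).** *Suppose Assumption 2 or 3 holds, and let $\mathcal C$ be a sieve of radius $r$. For every teacher and every $f\in K$,*
$$\mathcal R_f(t)-\mathbb E\mathcal R_f(\hat h_{\mathcal C})\ \ge\ \big(\sqrt{\Gamma(t)}-2r\big)_+^2-\big(r+\sqrt{\omega(\mathcal C)}\big)^2 .$$

Appendix A gives the proof, which does not use Assumption 1. In contrast with (1), the right side does not involve the unknown risk of the weak labels.

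### 4.2 The minimax transfer problem

Let $g\sim N(0,I_d)$, and define
$$\Theta=\inf\Big\{r^2+\mathbb E\sup_{u\in\mathcal C-\mathcal C}\big(2\sigma\langle g,u\rangle-\|u\|^2\big)\ :\ \mathcal C\subset\mathbb R^d\text{ closed and convex},\ \mathcal F\subset\mathcal C+rB\Big\}.$$
This quantity depends only on the geometry of $\mathcal F$ and on $\sigma$.

**Theorem 1 (Characterization of the transfer cost).** *Under Assumptions 1 and 2,*
$$\mathcal T\asymp\Theta .$$
*Moreover, there are a universal constant $c_0$ and a sieve $\mathcal C_\star$, depending only on $\mathcal F$ and $\sigma$, such that for every teacher and every $f\in\mathcal F$,*
$$\mathcal R_f(t)-\mathbb E\mathcal R_f(\hat h_{\mathcal C_\star})\ \ge\ \Gamma(t)-c_0\sqrt{\Gamma(t)\mathcal M}-c_0\Theta. \tag{4}$$

Appendix B constructs the sieve and Appendix C proves the theorem. The main content is the lower bound. No training rule improves on the best convex least-squares student by more than a constant factor. The hard instances use the freedom in the noise law: the teacher is drawn from a prior under which the observed vector is exactly Gaussian.

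The theorem identifies the level of inconsistency at which W2S improvement can be guaranteed.

**Corollary 1 (Threshold for improvement).** *Suppose Assumptions 1 and 2 hold. There are universal constants $c_1,c_2>0$ such that:*

1. *One student has expected gain at least $\Gamma(t)/2$, for every $f\in\mathcal F$ and every teacher with $\Gamma(t)\ge c_1\Theta$.*
2. *If $\mathcal F$ lies in a hyperplane, no student has nonnegative expected gain for every $f\in\mathcal F$ and every teacher with $\Gamma(t)\ge c_2\Theta$.*

The hyperplane condition holds as soon as the target obeys one exact linear constraint, such as equality on two inputs.

In (4), the cross term involves $\sqrt{\Gamma}$ where (1) has $\sqrt R$. This remaining term cannot be removed in general, even for the ellipsoids of [11].

**Proposition 2 (The remaining cross term).** *Suppose Assumption 2 holds with $\sigma=1$, and let $1\le r\le s/2$. In sufficiently high dimension there is an ellipsoid $\mathcal F$ with $\mathcal M\lesssim\Theta\le2r^2$ and the following property. For every student, some teacher with $\Gamma(t)\le s^2$ and some $f\in\mathcal F$ satisfy*
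$$\mathcal R_f(t)-\mathbb E\mathcal R_f(\hat h)\le\Gamma(t)-rs/64 .$$

Appendix D gives the example.

### 4.3 Weak labels versus gold labels

The next two results hold in both observation models.

**Theorem 2 (Logarithmic price of weak supervision).** *Suppose Assumption 1 holds, together with Assumption 2 or 3. Let $\ell=\log(2+D^2/\mathcal M)$. Then*
$$\mathcal M\le\mathcal T\lesssim\mathcal M\,\ell ,$$
*and there is a sieve whose student satisfies (4) with $\mathcal M\ell$ in place of $\Theta$. Under Assumption 2, the same conclusions hold with $\ell=\log(2+\mathcal M/\sigma^2)$.*

Appendix E gives the proof. Under Assumption 3 we have $\ell\lesssim\log n$. So $n$ weak labels suffice to gain $\Gamma(t)/2$ as soon as $n$ gold labels suffice to learn $K$ with squared error a small constant times $\Gamma(t)/\log n$. This holds however inaccurate the teacher is.

**Theorem 3 (The logarithm is necessary).** *For every integer $m\ge12$ there is a finite class satisfying Assumption 1 for which*
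$$\mathcal T\gtrsim m\mathcal M\qquad\text{and}\qquad\mathcal T\gtrsim\mathcal M\,\ell$$
*for both choices of $\ell$ in Theorem 2. This holds under Assumption 2 in a suitable dimension, and the lower bound uses only Gaussian noise. It also holds under Assumption 3, for a suitable $P$, whenever $n\ge50m4^m$.*

Appendix F gives the construction. In particular, under Assumptions 1 and 3 and for large $n$, the supremum of $\mathcal T/\mathcal M$ over classes and input distributions has order $\log n$.

## 5 Examples

**Laplacian validity budgets.** Let $\mathcal F=\{f:\|\Lambda^{1/2}f\|\le\beta\}$ as in [11], under Assumption 2. Order the eigenvalues of $\Lambda$ increasingly and choose $m$ with $\lambda_{m+1}>0$. The intersection of $\mathcal F$ with the span of the first $m$ eigenvectors is a sieve with $r=\beta/\sqrt{\lambda_{m+1}}$ and $\omega\le\sigma^2m$. Its student truncates the observed labels and then applies the resolvent correction. By Proposition 1, it keeps half of the minimax gain once $\Gamma(t)$ exceeds a constant times $\sigma^2m+\beta^2/\lambda_{m+1}$. It needs neither the teacher's mean nor its covariance.

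**Nonconvex classes.** Let $P$ be uniform on $\{\pm1\}^n$ and $\mathcal F=\{\pm x_1,\dots,\pm x_n\}$, under Assumption 3. Gold labels learn $\mathcal F$ at rate $O(\log n/n)$. However, $K$ contains a Euclidean ball of dimension $m=\lfloor\sqrt n\rfloor$ and squared radius $1/m$. Fano's inequality and (3) give $\mathcal T\gtrsim n^{-1/2}$. Matching every weak teacher is therefore polynomially harder than learning this class from gold labels.

## 6 Conclusion

For sub-Gaussian teachers and bounded validity classes, the cost of passing a label-free gain to a student is, up to constants, the geometric quantity $\Theta$. In both observation models, the cost is within a logarithmic factor of the gold-label risk of the convex hull, and this factor is sharp in the worst case. Two questions remain. For i.i.d. samples, and for noise known to be Gaussian, we do not determine the cost of each individual class up to constants. Also, our sieve is built from exponentially many predictors, and we do not show that it can be optimized over efficiently.

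## A Proof for Proposition 1

Write $h=\hat h_{\mathcal C}$, $\omega=\omega(\mathcal C)$ and $J(u)=\|u-t\|^2-2\xi(u)$. Let $\bar t$ be the projection of $t$ onto $\mathcal C$, and let $\delta=\|t-\bar t\|$. Since $\|h-t\|^2\ge\delta^2+\|h-\bar t\|^2$ and $\mathbb E\xi(\bar t)=0$,
$$\mathbb EJ(h)\ge\delta^2+\mathbb E\{\|h-\bar t\|^2-2\xi(h-\bar t)\}\ge\delta^2-\omega .$$
Strong convexity gives $\|h-v\|^2\le J(v)-J(h)$ for $v\in\mathcal C$. For each fixed $v\in\mathcal C$, therefore,
$$\mathbb E\|h-v\|^2-\|t-v\|^2\le\omega-\delta^2 .$$
The choice $v=\bar t$ gives $\mathbb E\|h-\bar t\|^2\le\omega$, so $\|\mathbb Eh-t\|\le\delta+\sqrt\omega$.

Given $f\in K$, choose $v\in\mathcal C$ with $\|v-f\|\le r$. Then
$$\begin{aligned}
\mathbb E\|h-f\|^2-\|t-f\|^2&=\mathbb E\|h-v\|^2-\|t-v\|^2+2\langle\mathbb Eh-t,v-f\rangle\\
&\le\omega-\delta^2+2r(\delta+\sqrt\omega)=(r+\sqrt\omega)^2-(\delta-r)^2 .
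\end{aligned}$$
Finally, $\mathcal C\subset K+rB$ implies $\delta\ge\sqrt{\Gamma(t)}-r$. ∎

We will use the result in the following form:
$$\mathcal R_f(t)-\mathbb E\mathcal R_f(h)\ge\Gamma(t)-4r\sqrt{\Gamma(t)}-2r^2-2\omega. \tag{5}$$

## B Construction of the sieve

**Normalization.** From now on we divide the inner product and the functional $\xi(\cdot)$ by $\sigma^2$, so that $\sigma=1$. By Jensen's inequality, lower bounds need only consider deterministic students. Let $K_0=(K-K)/2$, a symmetric convex set. The two models share two properties.

First, $\mathbb Ee^{\xi(u)}\le e^{\|u\|^2/2}$ for $u\in K_0$. This is immediate under Assumption 2. Under Assumption 3, $\xi(u)=\sum_i(Z_i-\mathbb EZ_i)$ with $Z_i=Y_iu(X_i)/8$ and $|Z_i|\le1/4$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\mathbb Ee^{\xi(u)}\le e^{n\mathbb EZ_1^2}\le e^{n\mathbb Eu(X)^2/16}=e^{\|u\|^2/2}.$$
By Jensen's inequality, every finite nonempty $A\subset K_0$ thus satisfies
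$$\mathbb E\max_{u\in A}\{\xi(u)-\tfrac12\|u\|^2\}\le\log|A|. \tag{6}$$

Second, each $f\in K$ is the mean of a teacher $Q_f$, with $\mathrm{KL}(Q_f\|Q_{f'})\le3\|f-f'\|^2$ for all $f,f'\in K$. Under Assumption 2, use Gaussian noise. Under Assumption 3, use labels $\pm2$. Their conditional probabilities lie in $[1/4,3/4]$, so the divergence is at most $n\mathbb E(f-f')^2/3$.

Since $D\ge1$, a two-point comparison gives $\mathcal M\gtrsim1$. Put
$$k=1+8\mathcal M\asymp\mathcal M,\qquad\rho=\sqrt k,\qquad N=e^{100k}.$$
Call a set *$r$-separated* if its pairwise distances are at least $r$. Let $p_A(r)$ be the largest size of an $r$-separated subset of $A$.

**Lemma 1.** *For every $A\subset K$ and $r\ge\rho$, we have $p_A(r)\le Np_A(2r)<\infty$.*

*Proof.* We first show that an $r$-separated subset of $K$ of diameter at most $4r$ has at most $N$ points. Contracting it toward one of its points, we may assume $r=\rho$. The pairwise divergences are then at most $48k$. If there were more than $N$ points, Fano's inequality would give a testing error of at least $1-(48k+\log2)/(100k)\ge1/2$. This would imply $\mathcal M\ge\rho^2/8>\mathcal M$.

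An $r$-separated subset of $A$ is covered by the balls of radius $2r$ around a maximal $2r$-separated subset of it. This proves the inequality. Finiteness follows by iterating until $r>D$. ∎

**Lemma 2.** *There is $S\subset K$ with $|S|\le N^3$ such that $S_0=(S-S)/2$ satisfies*
$$K_0\subset S_0+\tfrac12K_0+2\rho B. \tag{7}$$

*Proof.* Let $A\subset K$ be $8\rho$-separated, with $|A|=p_K(8\rho)$. Suppose that distinct points of $S\subset K$ never differ by an element of $\frac12K_0+2\rho B$. Then the points $(4s+a)/5\in K$, for $s\in S$ and $a\in A$, are distinct and $\rho$-separated. Indeed, if $s\ne s'$, then $\|s-s'-(a'-a)/4\|>2\rho$. If $s=s'$, we use the separation of $A$. Hence $|S|\le p_K(\rho)/p_K(8\rho)\le N^3$.

A maximal such $S$ satisfies $K\subset S+\frac12K_0+2\rho B$. Taking half-differences gives (7). ∎

Let $G=\operatorname{conv}S_0$. Iterating (7) assigns to every $x\in K_0$ a point
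$$\pi(x)=\sum_{i\ge0}2^{-i}s_i\in2G,\qquad s_i\in S_0,\qquad\|x-\pi(x)\|\le4\rho. \tag{8}$$
Because $0\in S_0$, we may take $\pi(s)=s$ for $s\in S_0$. Fix $f_0\in K$. Then $K\subset f_0+2K_0\subset f_0+4G+8\rho B$. It follows that
$$\mathcal C_\star=(f_0+4G)\cap(K+8\rho B)$$
is a sieve of radius $8\rho\lesssim\sqrt{\mathcal M}$, and $\mathcal C_\star-\mathcal C_\star\subset8G$.

## C Proof for Theorem 1 and Corollary 1

Let $\gamma$ be the standard Gaussian law and $w(A)=\mathbb E\sup_{u\in A}\langle g,u\rangle$. We use two classical facts.

- If $\xi$ is $1$-sub-Gaussian and $0\in A\subset sB$, then $\mathbb E(\sup_{u\in A}\langle\xi,u\rangle)^2\lesssim w(A)^2+s^2$. This is Talagrand's comparison theorem, which follows from generic chaining and the majorizing measure theorem [9; 21, Sections 8.5–8.6].
- If $X$ is an $L$-Lipschitz function of $g$, then $\mathbb Ee^X\le e^{\mathbb EX+L^2/2}$.

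### C.1 The upper bound

**Lemma 3.** *If $\xi$ is $1$-sub-Gaussian, $A$ is convex and contains $0$, and $s\ge1$, then*
$$\mathbb E\sup_{u\in A}\{2\langle\xi,u\rangle-\|u\|^2\}\lesssim s^2+w(A\cap sB)^2/s^2 .$$

*Proof.* Let $X=\sup_{u\in A\cap sB}\langle\xi,u\rangle$. By scaling, $\langle\xi,u\rangle\le X\max(1,\|u\|/s)$ on $A$. The supremum is therefore at most $2X+X^2/s^2\le s^2+2X^2/s^2$. Apply the comparison theorem. ∎

Let $(\mathcal C,r)$ be admissible in the definition of $\Theta$, and let $W$ be its Gaussian term. Set $s^2=W+1$. Then $w((\mathcal C-\mathcal C)\cap sB)\le(W+s^2)/2\le s^2$. Proposition 1 for the sieve $\mathcal C\cap(K+rB)$, together with Lemma 3, gives $\mathcal T\lesssim r^2+W+1$.

If $r\le1/4$, then $\mathcal C-\mathcal C$ contains vectors $\pm u$ of norm $1/4$, so $W\gtrsim1$. Thus $r^2+W\gtrsim1$ in all cases, and $\mathcal T\lesssim\Theta$.

### C.2 Hiding teachers in Gaussian noise

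The next lemma writes any law close to $\gamma$ as a mixture of sub-Gaussian laws with small means.

**Lemma 4.** *Let $Z$ be a random vector in $\mathbb R^d$ whose law $\mu$ has $\mathrm{KL}(\mu\|\gamma)=\kappa<\infty$. There is a random vector $\tau$, jointly distributed with $Z$, such that $\mathbb E\|\tau\|^2\le4\kappa$ and, almost surely,*
$$\mathbb E\big[e^{\langle u,Z-\tau\rangle}\mid\tau\big]\le e^{\|u\|^2}\quad\text{for all }u. \tag{9}$$

*Proof.* Finite divergence implies $\mathbb E\|Z\|^2<\infty$. Put $\phi(z,x)=e^{-\|z-x\|^2/4}$. For a measure $\nu$ of mass at most one, set
$$q_\nu(z)=\int\phi(z,x)\,\nu(dx),\qquad\Phi(\nu)=\mathbb E\log q_\nu(Z).$$
These measures form a sequentially compact set in the vague topology. For each $z$, the value $q_\nu(z)\le1$ is vaguely continuous in $\nu$. By Fatou's lemma $\Phi$ is upper semicontinuous, so it has a maximizer $\nu$. We have
$$\Phi(\nu)\ge\Phi(\delta_0)=-\tfrac14\mathbb E\|Z\|^2. \tag{10}$$
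In particular $\nu\neq0$. It has mass one, since otherwise rescaling would increase $\Phi$. Write $q=q_\nu$.

Compare $\nu$ with $(1-\varepsilon)\nu+\varepsilon\delta_x$. This gives
$$\mathbb E\,\varepsilon^{-1}\log\big(1+\varepsilon(\phi(Z,x)/q(Z)-1)\big)\le0 .$$
The integrand is at least $-2$ for $\varepsilon\le1/2$. Letting $\varepsilon\to0$ and using Fatou's lemma, we obtain
$$\psi(x):=\mathbb E[\phi(Z,x)/q(Z)]\le1\quad\text{for all }x.$$
Since $\int\psi\,d\nu=1$, equality holds for $\nu$-almost every $x$.

Give $(Z,\tau)$ the law $\phi(z,x)q(z)^{-1}\mu(dz)\nu(dx)$. Its marginals are $\mu$ and $\nu$, and the law of $Z$ given $\tau=x$ is $\phi(z,x)q(z)^{-1}\mu(dz)$. Because
$$\phi(z,x+2u)=\phi(z,x)\,e^{\langle u,z-x\rangle-\|u\|^2},$$
the inequality $\psi(x+2u)\le1$ is exactly (9).

Inequality (9) forces $\mathbb E[Z\mid\tau]=\tau$, so $\mathbb E\|Z-\tau\|^2=\mathbb E\|Z\|^2-\mathbb E\|\tau\|^2$. By (10), the mutual information satisfies
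$$I(Z;\tau)=-\tfrac14\mathbb E\|Z-\tau\|^2-\Phi(\nu)\le\tfrac14\mathbb E\|\tau\|^2 .$$
A law with mean $x$ has divergence at least $\|x\|^2/2$ from $\gamma$. Hence
$$\tfrac12\mathbb E\|\tau\|^2\le\mathbb E\,\mathrm{KL}(\operatorname{law}(Z\mid\tau)\|\gamma)=I(Z;\tau)+\kappa\le\tfrac14\mathbb E\|\tau\|^2+\kappa.\qquad∎$$

**Lemma 5.** *Under Assumption 2, for every finite nonempty $S\subset K$ and every $c\in\mathbb R^d$,*
$$\mathbb E\sup_{x\in\operatorname{conv}S}\{\sqrt2\langle g,x-c\rangle-\|x-c\|^2\}\le\mathcal T+2\log|S| .$$

*Proof.* The supremum is attained at the projection $x(g)$ of $c+g/\sqrt2$ onto $\operatorname{conv}S$. Choose measurable convex weights for $x(g)$, and use them to draw $V\in S$ with $\mathbb E[V\mid g]=x(g)$. Then
$$\mathbb E\,\mathrm{KL}(\operatorname{law}(g\mid V)\|\gamma)=I(g;V)\le\log|S| .$$
Apply Lemma 4 conditionally on each value of $V$. This gives $\tau$ with $\mathbb E\|\tau\|^2\le4\log|S|$ and $\mathbb E[g\mid V,\tau]=\tau$. Set
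$$Y=c+g/\sqrt2,\qquad t=c+\tau/\sqrt2,\qquad f=V .$$
Given $(V,\tau)$, the vector $Y-t$ is $1$-sub-Gaussian by (9). Thus $(V,\tau)$ defines a prior on admissible teachers and on targets in $K$.

Under this prior $\mathbb E[f\mid Y]=x(g)$. Every student therefore has
$$\mathbb E\|\hat h(Y)-f\|^2\ge\mathbb E\|V-c\|^2-\mathbb E\|x(g)-c\|^2 .$$
For the teacher, we use $\mathbb E\langle\tau,V-c\rangle=\mathbb E\langle g,V-c\rangle=\mathbb E\langle g,x(g)-c\rangle$ to get
$$\mathbb E\|t-f\|^2\le\mathbb E\|V-c\|^2-\sqrt2\,\mathbb E\langle g,x(g)-c\rangle+2\log|S| .$$
The student's worst-case excess risk is at least the difference of the two left sides. Subtracting proves the lemma. ∎

### C.3 The lower bound

Take $S$ from Lemma 2. Let $Q=\operatorname{conv}S$, so that $G=(Q-Q)/2$. Put $s^2=\mathcal T+k$, which is $\asymp\mathcal T$ by (3). Lemma 5 gives
$$w\big((Q-c)\cap2sB\big)\lesssim s^2\quad\text{for every }c\in Q. \tag{11}$$
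We must pass from each fixed center to the difference set $G$.

Let $\mathcal N$ be a largest $\rho$-separated subset of $Q$. For $c\in\mathcal N$, set
$$X_c=\sup\{\langle g,u-v\rangle:u,v\in Q\cap(c+2sB)\}.$$
This function is $4s$-Lipschitz, and $\mathbb EX_c\lesssim s^2$ by (11). Hence $\log\mathbb Ee^{X_c}\lesssim s^2$.

Let $X=\sup_{u\in G\cap sB}\langle g,u\rangle$. Fix $g$, and let the supremum be attained at $(a-b)/2$ with $a,b\in Q$. By Lemma 1, the set $(b+Q)/2\subset Q$ contains a $2\rho$-separated set of size $p_Q(4\rho)\ge|\mathcal N|/N^2$. Each of its points $v=(b+y)/2$ is at distance less than $\rho$ from some $c\in\mathcal N$, and different points give different centers. The point $u=(a+y)/2\in Q$ is within $s$ of $v$, and so within $2s$ of $c$. Therefore $X_c\ge X$ for at least $|\mathcal N|/N^2$ centers, and
$$e^X\le\frac{N^2}{|\mathcal N|}\sum_{c\in\mathcal N}e^{X_c}.$$
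Taking expectations and applying Jensen's inequality gives $w(G\cap sB)\lesssim s^2$.

Since $w(8G\cap sB)\le8w(G\cap sB)$, Lemma 3 yields $\omega(\mathcal C_\star)\lesssim\mathcal T$ for every admissible noise law. For Gaussian noise, this shows that $\Theta\le64k+\omega(\mathcal C_\star)\lesssim\mathcal T$. For general noise, (5) gives (4). This proves Theorem 1. ∎

### C.4 The threshold

Part 1 of Corollary 1 follows from (4) and $\mathcal M\lesssim\Theta$.

For part 2, let $\Pi$ be the projection onto a hyperplane containing $\mathcal F$, and let $e$ be a unit normal. Suppose that $\hat h$ has nonnegative expected gain whenever $\Gamma(t)\ge\alpha$. For an arbitrary teacher, $\Pi Y+\sqrt\alpha\,e$ is the output of an admissible teacher with mean $t'=\Pi t+\sqrt\alpha\,e$. We have $\Gamma(t')\ge\alpha$ and $\mathcal R_f(t')\le\mathcal R_f(t)+\alpha$. The student $Y\mapsto\hat h(\Pi Y+\sqrt\alpha\,e)$ therefore shows that $\mathcal T\le\alpha$. By Theorem 1, $\alpha\gtrsim\Theta$. ∎

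## D Proof for Proposition 2

Let $b^2=r(s-r)\ge rs/2$ and
$$\mathcal F=\{(x,y)\in\mathbb R\times\mathbb R^d:\ x^2/b^2+\|y\|^2/r^2\le1\}.$$
Taking $\mathcal C$ to be the first axis gives $\Theta\le r^2+1\le2r^2$.

Consider teachers $t=(b,y)$ with standard Gaussian noise, where either $y=0$ or $y$ is uniform on $\{\pm s/\sqrt d\}^d$. All of them have $\Gamma(t)\le s^2$. The $\chi^2$ divergence of the mixture from the law with $y=0$ is $\cosh(s^2/d)^d-1$. This tends to zero, so for large $d$ the total variation distance is at most $1/2$.

Let $f$ be the projection of $t$ onto $\mathcal F$, so that $\mathcal R_f(t)=\Gamma(t)$. For some multiplier $\mu\ge0$ depending only on $\|y\|$,
$$f=\Big(\frac{b}{1+\mu/b^2},\ \frac{y}{1+\mu/r^2}\Big).$$
If $y=0$, the first coordinate is $b$. If $\|y\|=s$, feasibility forces $\mu\ge r(s-r)=b^2$, so the first coordinate is at most $b/2$. Averaged over the two cases, any student's squared error in this coordinate is at least $\frac12(b/4)^2\ge rs/64$. ∎

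## E Proof for Theorem 2

By (3) and (5), it suffices to prove $\omega(\mathcal C_\star)\lesssim k\ell$. Since $\mathcal C_\star-\mathcal C_\star\subset8G$, the first assertion follows from
$$\mathbb E\sup_{x\in G}\{\xi(x)-\|x\|^2\}\lesssim kL,\qquad L=\lceil\log_2(2+D^2/k)\rceil. \tag{12}$$
The idea is that $\xi\circ\pi$ respects midpoints up to an error of order $k$, and that $L$ rounds of midpoints nearly fill $G$. In Steps 2–4, $\xi$ is evaluated only on the finite-dimensional span of $S_0$. Recall that $\log|S_0|\lesssim k$.

**Step 1: local packing of $K_0$.** Decompose the points of an $r$-separated subset of $K_0$ according to (7). Points with the same $S_0$-component have $K_0$-components that are $2(r-4\rho)$-separated. Hence
$$p_{K_0}(r)\le|S_0|\,p_{K_0}(3r/2)<\infty\quad\text{for }r\ge16\rho .$$
Put $\eta=32\rho$. Suppose that $A\subset K_0$ is $\eta$-separated with diameter at most $6\eta$, and that $A'\subset K_0$ is $7\eta$-separated. As in [1, Lemma 10], the midpoints $(a+a')/2$ are distinct and $\eta/2$-separated. Since $(3/2)^7\ge14$,
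$$|A|\le\frac{p_{K_0}(\eta/2)}{p_{K_0}(7\eta)}\le N_0:=|S_0|^7. \tag{13}$$

**Step 2: midpoint errors.** Define subsets of $K_0$ by
$$U=\{\tfrac14(s+s')-\tfrac12s'':s,s',s''\in S_0\},\qquad\mathcal Z=\Big\{\sum_{i\ge1}2^{-i}u_i:u_i\in U\Big\}.$$
By (8), for all $x,x'\in K_0$,
$$\tfrac12\big(\pi(x)+\pi(x')\big)-\pi\big(\tfrac12(x+x')\big)\in4(\mathcal Z\cap2\rho B). \tag{14}$$
We claim that $\Omega=\sup\{\xi(z):z\in\mathcal Z\cap2\rho B\}$ has $\mathbb E\Omega\lesssim k$.

Fix a maximal $\eta$-separated subset $\mathcal N$ of $\mathcal Z$ that contains $0$. Let $z=\sum_i2^{-i}u_i\in\mathcal Z\cap2\rho B$, and let $z_i=\sum_{j\ge1}2^{-j}u_{i+j}$ be its tails. Choose $n_i\in\mathcal N$ within $\eta$ of $z_i$, with $n_0=0$. Telescoping gives
$$z=\sum_{i\ge0}2^{-i}e_i,\qquad e_i=\tfrac12(u_{i+1}+n_{i+1})-n_i .$$
Since $z_i=\frac12(u_{i+1}+z_{i+1})$, we have $e_i/2\in K_0\cap\eta B$, and $n_{i+1}$ is within $3\eta$ of $2n_i-u_{i+1}$. By (13), as $z$ varies, $e_i$ takes at most $(|U|N_0)^{i+1}$ values. Inequality (6) now gives
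$$\mathbb E\Omega\le2\sum_{i\ge0}2^{-i}\big((i+1)\log(|U|N_0)+\eta^2/2\big)\lesssim k .$$

**Step 3: repeated averaging.** Fix $\xi$ and $x\in G$. Draw i.i.d. points of $S_0$ with mean $x$. Let $A_j$ be the average of the first $2^j$ points, and write $\mathbb E'$ for expectation over these draws. Then $\mathbb E'\xi(\pi(A_0))=\xi(x)$. Also, $A_{j+1}$ is the midpoint of two copies of $A_j$. Applying (14) $L$ times gives
$$\xi(x)\le4L\Omega+\mathbb E'\xi(\pi(A_L)),\qquad\mathbb E'\|A_L\|^2\le\|x\|^2+2^{-L}D^2\le\|x\|^2+k. \tag{15}$$

**Step 4: the last term.** Split the expansion (8) as $\pi(A_L)=2y+y'$, where
$$y=\sum_{i\le L}2^{-i-1}s_i\in K_0,\qquad y'=\sum_{i>L}2^{-i}s_i .$$
Then $\|y'\|\le2^{-L}D\le\rho$. Together with (8) and (15), this gives $\mathbb E'\|2y\|^2\le3(\|x\|^2+18k)$, and hence $\mathbb E'\|y\|^2\le\|x\|^2+14k$.

Let $\Omega_1$ be the maximum of $\xi(y)-\|y\|^2/2$ over the at most $|S_0|^{L+1}$ possible values of $y$. Let $\Omega_2=2^{-L}\max_{S_0}\xi$, so that $\xi(y')\le\Omega_2$. By (6), $\mathbb E\Omega_1\lesssim kL$ and $\mathbb E\Omega_2\le2^{-L}(\log|S_0|+D^2/2)\lesssim k$. From (15),
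$$\xi(x)-\|x\|^2\le4L\Omega+2\Omega_1+\Omega_2+14k .$$
The right side does not depend on $x$, which proves (12).

**Removing the diameter under Assumption 2.** Let $m=\lfloor\log_2N_0\rfloor+1\lesssim k$. We claim that there is a subspace $E$ of dimension less than $m$ with $K_0\subset E+2\eta mB$.

This is clear if $K_0$ spans fewer than $m$ dimensions. Otherwise, choose $v_1,\dots,v_m\in K_0$ spanning a parallelepiped of largest volume. Suppose that each $v_i$ is at distance at least $2\eta m$ from the span of the others. Then every vector of norm at most $2\eta$ in their span has coefficients at most $1/m$ in absolute value, and so lies in $K_0$. This ball contains at least $2^m>N_0$ points that are $\eta$-separated, contradicting (13). So some $v_i$ is within $2\eta m$ of the span $E$ of the others. By maximality of the volume, so is every point of $K_0$.

Let $\Pi$ be the projection onto $E^\perp$. Then
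$$2\xi(u)-\|u\|^2\le\|\xi-\Pi\xi\|^2+2\xi(\Pi u)-\|\Pi u\|^2,$$
and $\mathbb E\|\xi-\Pi\xi\|^2\le m$. Inequality (6) holds for the functional $\xi\circ\Pi$ with the seminorm $\|\Pi\cdot\|\le\|\cdot\|$. Step 2 therefore applies to $\xi\circ\Pi$ unchanged. Steps 3 and 4 apply with this seminorm and with $2\eta m$ in place of $D$. Now $L\lesssim\log(2+k)$, so $\omega(\mathcal C_\star)\lesssim k\log(2+k)$. ∎

## F Proof for Theorem 3

In this appendix, put $k=m2^m$, $j_i=m2^i$ and $a_i=k/\sqrt{j_i}$ for $1\le i\le m$. Take a rooted tree of depth $m$ in which each node at level $i-1$ has $2^{j_i}$ children. Assign orthonormal vectors $e_v$ to the non-root nodes, and write $|v|$ for the level of $v$. For a root-to-leaf path $p=(v_1,\dots,v_m)$, define
$$f_p=\sum_ia_ie_{v_i},\qquad t_p=\frac13\sum_i\sqrt{j_i}\,e_{v_i}.$$
Let $\mathcal F=\{0\}\cup\{f_p\}_p$. Direct summation gives
$$\|f_p\|^2\le k2^m,\qquad\|t_p\|^2\le k,\qquad\langle t_p,f_p\rangle=mk/3,\qquad1\le D^2\le k2^{m+1}.$$

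Under Assumption 3, let $P$ be uniform on sign vectors indexed by the nodes, and let $e_v(x)=\sqrt{8/n}\,x_v$. These functions are orthonormal in the normalized inner product. Since $\sum_ia_i\le2.5k/\sqrt m$ and $\sqrt{j_i}\le a_i$, the condition $n\ge50m4^m$ ensures $|f_p|\le1$ and $|t_p|\le1$.

**Gold labels cost $O(k)$.** A point of $K$ has the form $\sum_va_{|v|}w_ve_v$. Here $w_v$ is the mass passing through $v$, under a measure of total mass at most one on paths. Let $\theta_i=j_i/k$, and round each $w_v$ down to a multiple of $\theta_{|v|}$. Call $v$ *heavy* if $w_v\ge\theta_{|v|}$, and *light* otherwise.

The non-root ancestors of a heavy node are heavy. The heavy nodes with no heavy child form an antichain, so their masses sum to at most one. Since $j_i$ doubles at each level,
$$\sum_{v\text{ heavy}}j_{|v|}\le2k. \tag{16}$$

A heavy node at level $i$ contributes at most $a_i^2\theta_i^2=j_i$ to the squared rounding error. A light node contributes $kw_v\cdot w_v/\theta_i$. Along any path, the ratio $w_v/\theta_{|v|}$ at least halves at each step, so its sum over the light nodes of that path is at most $2$. Integrating over paths bounds the total light contribution by $2k$. The squared rounding error is thus at most $4k$.

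Level $i$ has at most $2^{2j_i}$ nodes, and each has at most $2^m\le2^{j_i}$ nonzero rounded values. Give each rounded vector the weight $\prod_{v\text{ heavy}}2^{-4j_{|v|}}$, which is at least $2^{-8k}$ by (16). The number of rounded vectors is therefore at most
$$2^{8k}\prod_v\big(1+2^{-3j_{|v|}}\big)\le2^{8k}\exp\Big(\sum_i2^{-j_i}\Big)\le e\,2^{8k}.$$
So $K$ has a $4\sqrt k$-net $\mathcal N\subset K$ with $\log|\mathcal N|\lesssim k$.

Suppose that $t\in K$. Let $h$ minimize $\|u-t\|^2-2\xi(u)$ over $\mathcal N$. Comparing with the net point closest to $t$, and applying (6) to the vectors $(u-t)/2$, gives
$$\mathbb E\|h-t\|^2\le16k+2\mathbb E\xi(h-t)\le16k+4\log|\mathcal N|+\tfrac12\mathbb E\|h-t\|^2 .$$
Hence $\mathcal M\lesssim k$.

**Weak labels cost $\Omega(mk)$.** Use Gaussian noise under Assumption 2, and labels $\pm2$ under Assumption 3. Write $\mathbb E_0$ for expectation under the teacher with mean zero, and $L_p$ for the likelihood ratio of the teacher with mean $t_p$. Then $\mathbb E_0L_pL_{p'}$ equals $e^{\langle t_p,t_{p'}\rangle}$ in the first model and $(1+2\langle t_p,t_{p'}\rangle/n)^n$ in the second. In both it is at most $e^{2\langle t_p,t_{p'}\rangle}$.

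Let $J_l=j_1+\dots+j_l\ge2m$. Two independent uniform paths share exactly $l\ge1$ non-root nodes with probability at most $2^{-J_l}$. In that case $2\langle t_p,t_{p'}\rangle\le J_l/4$. If they share none, then $\langle f_p,f_{p'}\rangle=0$. Let $\bar f$ be the average of $L_pf_p$ over all paths. Since $e^{1/4}/2<2/3$,
$$\mathbb E_0\|\bar f\|^2\le k2^m\sum_l(2/3)^{J_l}\le3k2^m(4/9)^m\le3k .$$

Suppose that a student $h$ has worst-case excess risk $\alpha<\infty$. The instance $t=f=0$ gives $\mathbb E_0\|h\|^2\le\alpha$. The instance $(t_p,f_p)$ gives, after dropping the nonnegative term $\mathbb E\|h\|^2$,
$$2\langle t_p,f_p\rangle-\|t_p\|^2-2\mathbb E_0\langle h,L_pf_p\rangle\le\alpha .$$
Averaging over $p$, we obtain
$$\tfrac23mk-k\le\alpha+2\mathbb E_0\langle h,\bar f\rangle\le2\alpha+3k .$$
For $m\ge12$, this yields $\mathcal T\ge mk/6\gtrsim m\mathcal M$.

Finally, $x\log(2+D^2/x)$ and $x\log(2+x)$ are increasing in $x$. Since $\mathcal M\lesssim k$, both choices of $\ell$ satisfy $\mathcal M\ell\lesssim mk\lesssim\mathcal T$. ∎
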